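\documentclass[letterpaper,11pt]{article}
\usepackage{natbib} \bibpunct{(}{)}{;}{a}{}{,}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wi}{\hat w_i^{(N)}}
\newcommand{\wml}{\hat w_{\mathrm{ML}}}
\newcommand{\wbar}{\bar w}
\newcommand{\be}{\mathbf{e}}
\newcommand{\inlaw}{\xrightarrow{\mathcal L}}

\title{Iterated out-of-sample extension of graph adjacency\\ spectral embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
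\maketitle

\begin{abstract}
An out-of-sample extension places a new vertex into an existing graph embedding without recomputing that embedding. For the adjacency spectral embedding of a random dot product graph on $n$ vertices, \citet{LRMP18} showed that the least-squares extension recovers the latent position of one new vertex with error $O(n^{-1/2}\log n)$. We apply the extension repeatedly, each new vertex joining the embedding used for its successors, and prove that the errors shrink as the graph grows. With one running sum kept per vertex, all latent positions are recovered with error $O(\sqrt{\log N/N})$, where $N$ is the current number of vertices. The bound holds for all $N\ge n$ at once, with a single rotation, and down to logarithmic average degree. The new vertices obey the same central limit theorem as they would if the whole graph were re-embedded, although each edge is read only once. For dense graphs with nondegenerate limiting covariances, the initial spectral embedding can be dispensed with: the same rate and limit law are reached from any $d$ linearly independent vectors. We also show that the maximum-likelihood extension of the resulting embedding is asymptotically efficient.
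\end{abstract}

\section{Introduction}

The adjacency spectral embedding \citep[ASE,][]{STFP12} represents the vertices of a graph as points of $\R^d$, using the leading eigenvectors of the adjacency matrix. When a vertex is added, its out-of-sample (OOS) extension is found by regressing the new edges on the points already computed. This is cheap, and it does not require the old edges.

Networks rarely stop at one new vertex. Suppose that a graph embedded at size $n$ grows to size $N$. If each new vertex is regressed on the original $n$ points, its error stays of order $n^{-1/2}$, whereas re-embedding would give order $N^{-1/2}$. If instead each new vertex is regressed on all of its predecessors, estimates are built on estimates, and for $N\gg n$ almost none of the regressors come from an eigendecomposition. One might expect the embedding to degrade or to drift. We show that it corrects itself, that it attains the accuracy of re-embedding, and that in dense graphs it does so even when the initial embedding carries no information.

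\section{Background and Notation}

Least-squares extensions of eigenvector embeddings go back to \citet{B03}, and were analyzed for latent position graphs by \citet{TPP13}. Our starting point is the work of \citet{LRMP18} on dense random dot product graphs. They bounded the error of a least-squares extension and of a maximum-likelihood extension by $O(n^{-1/2}\log n)$, proved a central limit theorem (CLT) for the first, and conjectured one for the second. They also observed that re-embedding is markedly better when there are many new vertices, and left open the design of a method that uses the edges among those vertices. \citet{LRTMP21} added the Laplacian embedding to this theory. More recently, \citet{KTS26} gave uniform error bounds for extending the ASE of a subsample to all remaining vertices of a generalized random dot product graph. In each of these works the reference set is fixed and spectrally embedded, and its size limits the accuracy.

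The benchmark is the ASE of the full graph. Its rows satisfy a CLT \citep{A16}, which \citet{X24} extended to logarithmic average degree. \citet{YL23} proved a minimax lower bound of order $\sqrt{\log N/N}$ for the largest row error in well-conditioned models, and \citet{XX23} showed that one likelihood step makes the in-sample estimates efficient. For growing graphs, \citet{F23} point out that the OOS extension passes existing errors on to new vertices, and they use it to initialize gradient descent on the adjacency matrix. \citet{E26} update eigenvectors by subspace projection, and \citet{YLP14} give memory-limited streaming algorithms for recovering block labels. We know of no earlier rate or limit law for the iterated extension.

Our proofs borrow several ideas. With the edge noise removed, the recursion for the matrix $B_t$ in the appendix is a square instance of the subspace tracking recursion of \citet{Y95}. Bounding a sum of leverages by a log-determinant is a standard device in stochastic regression \citep{LW82}. That noise drives a recursion away from unstable equilibria is the theme of \citet{P90}, though our step sizes are random matrices and we need a separate argument. The initial ASE is handled by the leave-one-out method of \citet{AFWZ20}.

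\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $i\vee j=\max\{i,j\}$. For vectors $X_1,X_2,\dots$, the matrix with rows $X_1^T,\dots,X_t^T$ is $X_{[t]}$. For an infinite symmetric array $A$, the leading $t\times t$ block is $A_{[t]}$. Positive constants $c,C$ may change between occurrences. A bound indexed by $t$ holds \emph{with high probability} (w.h.p.) if, for every fixed $r$, it holds with constants depending on $r$ outside an event of probability at most $C_rt^{-r}$. Such bounds hold w.h.p.\ simultaneously for all indices beyond a given one.

\subsection{Roadmap}

Section~\ref{sec:oos} defines the model and the estimators. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:disc} describes what remains open. Complete proofs are in the appendix.

\section{Iterated Out-of-sample Embedding for ASE}\label{sec:oos}

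We use the random dot product graph of \citet{YS07}, with a sparsity factor and an unending supply of vertices.

\begin{definition}
Let $F$ be a distribution on $\R^d$ with $x^Ty\in[0,1]$ for all $x,y\in\supp F$, and suppose that $\Delta=\int xx^T\,dF(x)$ has smallest eigenvalue $\delta>0$. Let $\rho\in(0,1]$, let $x_1,x_2,\dots$ be i.i.d.\ from $F$, and call $X_i=\sqrt\rho\,x_i$ the latent position of vertex $i$. Given the positions, the edges $A_{ij}=A_{ji}$, $i<j$, are independent Bernoulli variables with means $X_i^TX_j$, and $A_{ii}=0$.
\end{definition}

Put $E_{ij}=A_{ij}-X_i^TX_j$ for $i\ne j$ and $E_{ii}=0$. A \emph{seed} is a list of vectors $Y_1,\dots,Y_n$ that span $\R^d$. It may depend on $X_{[n]}$, on $A_{[n]}$ and on independent randomness. The \emph{spectral seed} is the ASE $Y_{[n]}=U\Lambda^{1/2}$, where $\Lambda$ holds the $d$ largest eigenvalues of $A_{[n]}$ and $U$ holds corresponding orthonormal eigenvectors. If these eigenvalues are not all positive, any seed may be substituted.

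\subsection{Iterated Linear Least Squares OOS}

Let $S_t=\sum_{i\le t}Y_iY_i^T$. For $t\ge n$, embed vertex $t+1$ on arrival as
\begin{equation}\label{eq:rec}
Y_{t+1}=\arg\min_{w\in\R^d}\sum_{i\le t}(A_{i,t+1}-Y_i^Tw)^2
=S_t^{-1}\sum_{i\le t}A_{i,t+1}Y_i .
\end{equation}
The vectors $Y_i$ are never revised. So that a vertex also benefits from its later edges, we report at time $N\ge n$ the estimates
\begin{equation}\label{eq:est}
\wi=S_N^{-1}\Big(S_{i\vee n}Y_i+\sum_{i\vee n<j\le N}A_{ij}Y_j\Big),\qquad i\le N .
\end{equation}
Note that $\hat w_N^{(N)}=Y_N$. With the spectral seed, $\hat w_{n+1}^{(n+1)}$ is exactly the least-squares extension of \citet{LRMP18}.

The bracket in \eqref{eq:est} is a running sum, and $S_t^{-1}$ changes by a rank-one update. An arrival with $k$ edges therefore costs $O(d^2+kd)$ operations, after which its edges can be discarded. The total memory is $O(Nd)$ numbers.

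\subsection{Maximum Likelihood OOS}

Let $\rho=1$. Consider an extra vertex with latent position $\wbar\in\supp F$, whose edges $a_i\sim\mathrm{Bernoulli}(X_i^T\wbar)$, $i\le N$, are independent of each other and of everything else given the positions. Following \citet{LRMP18}, but with \eqref{eq:est} in place of the ASE, let $\wml$ maximize
\begin{equation}\label{eq:ml}
\sum_{i\le N}a_i\log(w^T\wi)+(1-a_i)\log(1-w^T\wi)
\end{equation}
subject to $\epsilon\le w^T\wi\le1-\epsilon$ for all $i\le N$. Here $\epsilon>0$ is fixed, and $\wml=0$ if no $w$ is feasible.

\section{Main Results}\label{sec:main}

Latent positions are identifiable only up to an orthogonal transformation, so we measure the error of a seed by
\[
\beta=\rho^{-1/2}\min_{O^TO=I}\ \max_{i\le n}\|OY_i-X_i\| .
\]
The first theorem shows that the accuracy is set by the current size of the graph, and that the error of the seed is forgotten.

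\begin{theorem}\label{thm:rate}
There are constants $\beta_0,C_0,C>0$, depending only on $F$, with the following property. Suppose that $n\ge3$ and $n\rho\ge C_0\log n$. Outside an event of probability $Cn^{-2}$, if $\beta\le\beta_0$, then there is one orthogonal matrix $W$ such that for all $N\ge n$,
\[
\|W\wi-X_i\|\le C\sqrt{\frac{\log N}{N}}+C\beta\sqrt\rho\cdot
\begin{cases}(n/N)^2,& n<i\le N,\\ n/N,& i\le n.\end{cases}
\]
For the spectral seed, with probability at least $1-Cn^{-2}$,
\begin{equation}\label{eq:rate}
\max_{i\le N}\|W\wi-X_i\|\le C\sqrt{\frac{\log N}{N}}\qquad\text{for all }N\ge n .
\end{equation}
\end{theorem}
\begin{proof}
Given the past, $Y_{t+1}$ equals $B_tX_{t+1}$ plus centered noise, for a $d\times d$ matrix $B_t$. An exact conservation law for \eqref{eq:rec} (Lemma~\ref{lem:id}) forces $B_t$ toward the orthogonal group, and $W^T$ is its limit (Lemma~\ref{lem:B}). The noise is controlled by a martingale that leaves out one edge at a time (Lemma~\ref{lem:row}). See Appendix~\ref{app:rate}.
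\end{proof}

\begin{remark}
The proof is unchanged if one $x_i$ is a prescribed point of $\supp F$. Thus the case $\rho=1$, $i=N=n+1$ of \eqref{eq:rate} contains Theorem~1 of \citet{LRMP18}. For general $N$, the right-hand side has the order of the lower bound of \citet{YL23}, which applies to estimators that see the entire graph.
\end{remark}

We next remove every accuracy requirement on the seed. For $w\in\supp F$, and with $\rho_\infty$ the limiting value of $\rho$, define
\[
\Sigma_w=\Delta^{-1}\Big(\int x^Tw\,(1-\rho_\infty x^Tw)\,xx^T\,dF(x)\Big)\Delta^{-1}.
\]

\begin{theorem}\label{thm:any}
Let $\rho=1$, and suppose that $\Sigma_w$ is nonsingular for every $w\in\supp F$. Fix any $n\ge d$ and any seed. Almost surely there is an orthogonal matrix $W$ such that, as $N\to\infty$,
\begin{equation}\label{eq:lin}
\max_{i\le N}\Big\|W\wi-X_i-\frac1N\Delta^{-1}\sum_{j\le N}E_{ij}X_j\Big\|
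=O\big(N^{-3/4}\sqrt{\log N}\big),
\end{equation}
with a random implied constant. Consequently, almost surely, $\max_{i\le N}\|W\wi-X_i\|\le C\sqrt{\log N/N}$ for all large $N$, where $C$ depends only on $F$.
\end{theorem}
\begin{proof}
The conservation law takes effect once the smallest eigenvalue of $S_t$ is much larger than $\sqrt t$. Lemmas~\ref{lem:escape} and~\ref{lem:cold} show that the randomness of the edges always brings this about. See Appendix~\ref{app:any}.
\end{proof}

For instance, one may assign the standard basis of $\R^d$ to the first $d$ vertices without looking at the graph. The hypothesis on $\Sigma_w$ holds whenever $0<x^Ty<1$ on $\supp F$.

The limit theorems hold in either of two regimes.
\begin{itemize}
\item[(S)] The seed is spectral, $n\to\infty$, $n\rho\ge C_0\log n$, $\rho\to\rho_\infty\in[0,1]$, and $N=N(n)\ge n$ is arbitrary.
\item[(A)] The hypotheses of Theorem~\ref{thm:any} hold, the seed is arbitrary, $n$ is fixed and $N\to\infty$.
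\end{itemize}

\begin{theorem}\label{thm:clt}
In either regime, let $W$ be the matrix of Theorem~\ref{thm:rate} or~\ref{thm:any}. For every deterministic sequence of indices $i$ with $n<i\le N$,
\[
\Big(x_i,\ \sqrt N\,(W\wi-X_i)\Big)\inlaw\big(x,\ \Sigma_x^{1/2}g\big),
\]
where $x\sim F$ and $g\sim\calN(0,I_d)$ are independent.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

Both the scaling and the covariance are those of the ASE of the full graph on $N$ vertices \citep{A16,X24}, however large $N/n$ may be. A smaller covariance is obtained from the likelihood.

\begin{theorem}\label{thm:ml}
Let $\rho=1$ and suppose that $\epsilon<x^Ty<1-\epsilon$ for all $x,y\in\supp F$. In either regime,
\[
\sqrt N\,(W\wml-\wbar)\inlaw\calN(0,\calI_{\wbar}^{-1}),\qquad
\calI_{\wbar}=\int\frac{xx^T}{x^T\wbar\,(1-x^T\wbar)}\,dF(x).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ml}.
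\end{proof}

The matrix $\calI_{\wbar}$ is the Fisher information per edge when all other latent positions are known. The case $N=n$ of regime (S) is the CLT conjectured by \citet{LRMP18}, and is an out-of-sample counterpart of the efficiency theorem of \citet{XX23}. Theorem~\ref{thm:ml} shows that this efficiency persists under iteration and does not need a spectral seed.

\section{Examples}\label{sec:ex}

\citet{LRMP18} illustrate the cost of the OOS extension with a one-dimensional mixture of two point masses $0<p<q<1$ and $m$ new vertices. In their normal approximation, a new vertex at position $p$ has variance about $\Sigma_p/n$ under the extension and $\Sigma_p/(n+m)$ under re-embedding. The ratio is unbounded as $m/n$ grows. By Theorem~\ref{thm:clt}, the corresponding variance for \eqref{eq:est} is $\Sigma_p/(n+m)$ for each new vertex, whatever its place in the order of arrival.

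Theorem~\ref{thm:any} needs some hypothesis on $F$. Let $F$ put mass $1/2$ on each of $(p,0)^T$ and $(0,p)^T$, so that no edge joins the two blocks. With probability $2^{-n}$ all seed vertices lie in the first block. By induction, every vertex of the second block is then embedded at the origin forever. Here each $\Sigma_w$ has rank one. Theorem~\ref{thm:rate} still applies to this model.

\section{Discussion and Conclusion}\label{sec:disc}

Iterating the least-squares extension gives a one-pass embedding with the rate and the limit law of the full spectral embedding. Three limitations remain. The result for arbitrary seeds concerns dense graphs, and its proof gives no practical bound on the time needed to forget a bad seed. The dimension $d$ is taken to be known. Finally, we use positive semidefiniteness, and we do not know whether Theorem~\ref{thm:any} has an analogue for indefinite inner products.

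\appendix
\section*{Appendix}

We begin with identities and concentration bounds used in all four proofs. In every setting considered, $t\rho\ge1\vee\log t$ for all $t\ge n$, and $\|X_i\|\le\sqrt\rho$. Let $\calF_t$ be generated by the seed, $X_{[t]}$ and $A_{[t]}$. Let $\calG_t$ be generated by $\calF_t$ and all the latent positions. For $t\ge n$ define
\[
\lambda_t=\lambda_{\min}(S_t),\qquad B_t=S_t^{-1}Y_{[t]}^TX_{[t]},\qquad Q_t=I-B_t^TB_t,
\]
\[
\zeta_{t+1}=\sum_{i\le t}E_{i,t+1}Y_i,\qquad \xi_{t+1}=S_t^{-1}\zeta_{t+1},\qquad h_{t+1}=Y_{t+1}^TS_t^{-1}Y_{t+1}.
\]
Then
\begin{equation}\label{eq:Ye}
Y_{t+1}=B_tX_{t+1}+\xi_{t+1},\qquad
e_{t+1}:=X_{t+1}-B_t^TY_{t+1}=Q_tX_{t+1}-B_t^T\xi_{t+1}.
\end{equation}
Let $H_{ij}=Y_i^TY_j-X_i^TX_j$ if $i=j$ or $i\vee j\le n$, and $H_{ij}=E_{ij}$ otherwise. Put
\[
D_t=Y_{[t]}^TH_{[t]}Y_{[t]},\qquad R_t=X_{[t]}^TX_{[t]}-B_t^TS_tB_t .
\]
Part (a) below is the conservation law.

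\begin{lemma}\label{lem:id}
For $s\ge t\ge n$, $N\ge n$ and $i\le N$:
\begin{enumerate}
\item[(a)] $S_t(I-B_tB_t^T)S_t=D_t$;
\item[(b)] $B_s-B_t=S_s^{-1}\sum_{t<j\le s}Y_j(X_j-B_t^TY_j)^T$;
\item[(c)] $0\preceq R_t\preceq R_n+\sum_{n<j\le t}e_je_j^T$;
\item[(d)] $\wi=B_NX_i+S_N^{-1}\sum_{j\le N}H_{ij}Y_j$.
\end{enumerate}
Consequently,
\begin{equation}\label{eq:Q}
\|Q_t\|\le\min\Big\{\frac{\|D_t\|}{\lambda_t^2},\frac{\|H_{[t]}\|}{\lambda_t}\Big\},\qquad
\lambda_t\ge\lambda_{\min}(X_{[t]}^TX_{[t]})-\|R_t\|-\|H_{[t]}\| .
\end{equation}
\end{lemma}
\begin{proof}
Let $\tilde A_{ij}=H_{ij}+X_i^TX_j$ and $y=Y_{t+1}$. The matrix $Y_{[t]}^T\tilde A_{[t]}Y_{[t]}$ equals $S_n^2$ at $t=n$. By \eqref{eq:rec}, its increment from $t$ to $t+1$ is
\[
S_tyy^T+yy^TS_t+\|y\|^2yy^T=S_{t+1}^2-S_t^2 .
\]
It therefore equals $S_t^2$ for all $t$. Subtracting $Y_{[t]}^TX_{[t]}X_{[t]}^TY_{[t]}=S_tB_tB_t^TS_t$ gives (a). The bracket in \eqref{eq:est} equals $\sum_{j\le N}\tilde A_{ij}Y_j$, which gives (d). Part (b) follows from $S_sB_s=S_tB_t+\sum_{t<j\le s}Y_jX_j^T$.

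For (c), note that $R_t=X_{[t]}^T(I-\Pi)X_{[t]}$, where $\Pi$ projects onto the columns of $Y_{[t]}$. Expanding $B_{t+1}=B_t+S_{t+1}^{-1}ye_{t+1}^T$ and using $y^TS_{t+1}^{-1}y=h_{t+1}/(1+h_{t+1})$ gives $R_{t+1}=R_t+e_{t+1}e_{t+1}^T/(1+h_{t+1})$.

Since $B_t$ is square, $\|Q_t\|=\|I-B_tB_t^T\|$. The first bound in \eqref{eq:Q} follows from (a) and $\|Y_{[t]}S_t^{-1}\|^2=1/\lambda_t$. The second follows from $\lambda_{\min}(B_t^TS_tB_t)\le\lambda_t\|B_t\|^2\le\lambda_t+\|H_{[t]}\|$.
\end{proof}

Theorem 5.2 of \citet{LR15} states that if a graph on $t$ vertices has independent edges with probabilities at most $\rho$, and $t\rho\ge\log t$, then its centered adjacency matrix has norm at most $C_r\sqrt{t\rho}$ with probability at least $1-t^{-r}$. Together with Hoeffding's inequality, this gives
\begin{equation}\label{eq:conc}
\|E_{[t]}\|\le C\sqrt{t\rho},\qquad \|X_{[t]}^TX_{[t]}-t\rho\Delta\|\le C\rho\sqrt{t\log t}\qquad\text{w.h.p.}
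\end{equation}
Given $\calG_t$, the variables $E_{i,t+1}$, $i\le t$, are independent and centered, with variances at most $\rho$. Each coordinate of $S_t^{1/2}\xi_{t+1}$ is a linear combination of them whose coefficient vector has norm one. The inequalities of Hoeffding and Bernstein give
\begin{gather}
\Pr\big[\|S_t^{1/2}\xi_{t+1}\|>y\mid\calG_t\big]\le2d\exp(-2y^2/d),\label{eq:hoef}\\
\|\xi_{t+1}\|\le C\sqrt{\frac{\rho\log t}{\lambda_t}}+\frac{C\log t}{\lambda_t}\max_{i\le t}\|Y_i\|\qquad\text{w.h.p.}\label{eq:bern}
\end{gather}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

\subsection{Regular runs}

Fix $K\ge1$. Let $\calR_t\in\calF_t$ be the event that $\lambda_s\ge s\rho/K$ for $n\le s\le t$ and $\|Y_i\|\le K\sqrt\rho$ for $i\le t$. On $\calR_t$ we have $\|B_t\|\le K^2$. Call the run \emph{$K$-regular} if $\calR=\bigcap_t\calR_t$ occurs. In this subsection the seed is arbitrary and constants may depend on $K$.

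\begin{lemma}\label{lem:B}
Almost surely on $\calR$, $B_t$ converges to an orthogonal matrix $W^T$. Moreover, w.h.p.\ in $N$, on $\calR$,
\[
\|B_N-W^T\|\le Cq_N,\qquad q_N:=\frac{\|D_n\|}{(N\rho)^2}+(N\rho)^{-3/4}.
\]
\end{lemma}
\begin{proof}
Fix $p\ge2$. On $\calR_t$, Rosenthal's inequality and $t\rho\ge1$ give
\[
\E[\|\zeta_{t+1}\|^p\mid\calG_t]\le C_p\big((t\rho^2)^{p/2}+t\rho^{1+p/2}\big)\le C_p(t\rho^2)^{p/2}.
\]
So on $\calR_t$, the conditional $L^p$ norms of $\zeta_{t+1}$, $\xi_{t+1}$, $Y_{t+1}$ and $h_{t+1}$ are at most $C_p$ times
\begin{equation}\label{eq:mom}
\rho\sqrt t,\qquad t^{-1/2},\qquad\sqrt\rho,\qquad t^{-1},
\end{equation}
respectively. We use Burkholder's inequality in the form $\|\sum_t m_t\|_{L^p}^2\le C_p\sum_t\|m_t\|_{L^p}^2$ for martingale differences $m_t$.

The increment of $D_t$ is
\[
D_{t+1}-D_t=\zeta_{t+1}Y_{t+1}^T+Y_{t+1}\zeta_{t+1}^T+H_{t+1,t+1}Y_{t+1}Y_{t+1}^T .
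\]
On $\calR_t$ its conditional $L^p$ norm is at most $C_p\rho^{3/2}\sqrt t$. Its conditional mean has norm at most $C\rho$, because $\E[\zeta_{t+1}Y_{t+1}^T\mid\calG_t]=\E[\zeta_{t+1}\xi_{t+1}^T\mid\calG_t]$. Multiply the increments by $1_{\calR_t}$, center them, and sum over $n\le t<N$. The resulting martingale has $L^p$ norm at most $C_pN\rho^{3/2}$, so its norm exceeds $N^{5/4}\rho^{3/2}$ with probability at most $C_pN^{-p/4}$. As $p$ is arbitrary, $\|D_N\|\le\|D_n\|+C(N\rho)^{5/4}$ w.h.p.\ on $\calR$. By \eqref{eq:Q}, w.h.p.\ on $\calR$,
\begin{equation}\label{eq:Qt}
\|Q_t\|\le Cq_t\quad\text{for all }t\ge N .
\end{equation}

By Lemma~\ref{lem:id}(b) and \eqref{eq:Ye},
\[
B_{t+1}-B_t=S_{t+1}^{-1}Y_{t+1}X_{t+1}^TQ_t-V_{t+1},\qquad
V_{t+1}=\frac{S_t^{-1}Y_{t+1}\xi_{t+1}^TB_t}{1+h_{t+1}} .
\]
On $\calR$ the first term has norm at most $C\|Q_t\|/t$. Under \eqref{eq:Qt} these norms sum over $t\ge N$ to at most $Cq_N$. On $\calR_t$, the conditional $L^p$ norm of $V_{t+1}$ is at most $C_pt^{-3/2}\rho^{-1/2}$, and
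\[
\|\E[V_{t+1}\mid\calG_t]\|\le\big\|S_t^{-1}\E[\xi_{t+1}\xi_{t+1}^T\mid\calG_t]B_t\big\|+Ct^{-5/2}\rho^{-1/2}\le\frac{C}{t^2\rho}.
\]
Hence $\sum_{t\ge N}1_{\calR_t}V_{t+1}$ converges almost surely. It is the sum of a term of norm at most $C/(N\rho)$ and a martingale limit of $L^p$ norm at most $C_pN^{-1}\rho^{-1/2}$. The latter has norm at most $N^{-3/4}\rho^{-1/2}\le q_N$ w.h.p. Finally, by the Borel--Cantelli lemma, \eqref{eq:Qt} holds for some $N$ almost surely on $\calR$. Thus $B_t$ converges and $Q_t\to0$, so the limit is orthogonal.
\end{proof}

From now on $W$ is the limit of $B_t^T$ if this limit exists and is orthogonal, and $W=I$ otherwise. The next lemma handles the dependence of $Y_j$ on the edge $A_{ij}$.

\begin{lemma}\label{lem:row}
Fix $n\le k\le N$, $i\le N$ and $b,y\ge1$. Let $M$ be a $\calG_k$-measurable $d\times d$ matrix with $\|M\|\le K^2$ on $\calR$. Outside an event of probability $C\exp(-y)$, if $\calR$ occurs and $\sum_{j\le N}\|Y_j-MX_j\|^2\le b$, then
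\[
\Big\|\sum_{j\le N:\ i\vee j>k}E_{ij}(Y_j-MX_j)\Big\|\le C\sqrt\rho\,\big(\sqrt{by}+y+\log(N/n)\big).
\]
\end{lemma}
\begin{proof}
For the indices in the sum, set $Y_j'=Y_j$ if $j<i$, and $Y_j'=Y_j-A_{ij}S_{j-1}^{-1}Y_i$ if $j>i$. Starting from $\calG_k$, reveal the remaining edge variables one at a time, in order of their larger endpoint. Among those with larger endpoint $j>i$, reveal $A_{ij}$ last. By \eqref{eq:rec}, $Y_j'$ is known just before $A_{ij}$ is revealed. Thus the terms $E_{ij}(Y_j'-MX_j)$ are martingale differences.

On $\calR$ we have $\|Y_j-Y_j'\|\le C\sqrt\rho\,A_{ij}/(j\rho)$, and the left side vanishes for $j\le n$. Under the conditions of the lemma, therefore, $\|Y_j'-MX_j\|\le C_1\sqrt\rho$ for a constant $C_1$, and $\sum_j\|Y_j'-MX_j\|^2\le2b+C/(n\rho)\le Cb$. Insert the predictable indicators $1\{\|Y_j'-MX_j\|\le C_1\sqrt\rho\}$.

The inequality of \citet{Fr75} says that a real martingale with increments bounded by $J$ exceeds $\sqrt{2\sigma^2y}+Jy$, while its predictable variation is at most $\sigma^2$, with probability at most $\exp(-y)$. Applied to each coordinate and sign with $\sigma^2=C\rho b$, it bounds our martingale by $C\sqrt\rho(\sqrt{by}+y)$.

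What remains has norm at most $C\sqrt\rho\sum_{n<j\le N}A_{ij}/(j\rho)$. Given the positions, this sum has independent terms in $[0,1]$ and mean at most $\log(N/n)$. By Chernoff's bound it exceeds $2\log(N/n)+y$ with probability at most $\exp(-y)$.
\end{proof}

\subsection{Accurate seeds}

In this subsection $n\ge3$ and $n\rho\ge C_0\log n$. Hence $n\ge C_0$ and $t\rho\ge C_0\log t$ for $t\ge n$. The constants $C$ do not depend on $C_0$ or $\beta_0$.

\begin{lemma}\label{lem:warm}
If $\beta_0$ is small enough and $C_0$ is large enough, then outside an event of probability $Cn^{-2}$, $\beta\le\beta_0$ implies that the run is $(4/\delta)$-regular.
\end{lemma}
\begin{proof}
Work on the event that \eqref{eq:conc} and \eqref{eq:bern} hold for all $t\ge n$. Then $\lambda_{\min}(X_{[t]}^TX_{[t]})\ge\delta t\rho/2$. The entries of $H_{[n]}$ are at most $3\beta\rho$ in absolute value. Also $\|R_n\|\le\beta^2n\rho$, by the projection formula for $R_n$.

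We prove by induction on $t\ge n$ that $\|Y_i\|\le2\sqrt\rho$ for $i\le t$ and $\|e_j\|^2\le\delta\rho/8$ for $n<j\le t$. This is clear for $t=n$. If it holds at $t$, then $\|R_t\|\le\delta t\rho/8$ by Lemma~\ref{lem:id}(c), and
\[
\|H_{[t]}\|\le3\beta n\rho+2\|E_{[t]}\|+4\rho\le\theta t\rho,\qquad\theta:=3\beta_0+CC_0^{-1/2}.
\]
When $\theta\le\delta/8$, \eqref{eq:Q} gives $\lambda_t\ge\delta t\rho/4$ and then $\|Q_t\|\le4\theta/\delta\le1/2$. By \eqref{eq:bern}, $\|\xi_{t+1}\|\le C\sqrt{\rho/C_0}$. Now \eqref{eq:Ye} yields
\[
\|Y_{t+1}\|\le\big(\sqrt{3/2}+CC_0^{-1/2}\big)\sqrt\rho,\qquad
\|e_{t+1}\|\le\big(4\theta/\delta+CC_0^{-1/2}\big)\sqrt\rho .
\]
For suitable $\beta_0$ and $C_0$ this closes the induction, and the bound on $\lambda_t$ was obtained along the way.
\end{proof}

The row bound in the next lemma is known \citep[see][]{AFWZ20,X24}. We include the leave-one-out proof in order to have it in exactly the form needed.

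\begin{lemma}\label{lem:ase}
For the spectral seed and $C_0$ large enough, with probability at least $1-Cn^{-2}$,
\[
\beta\le C\sqrt{\frac{\log n}{n\rho}},\qquad\sum_{i\le n}\|Y_i-B_nX_i\|^2\le C .
\]
Moreover, $\|D_n\|=O_P(n\rho)$.
\end{lemma}
\begin{proof}
Drop the subscript $[n]$, and write $P=XX^T$, $m=n\rho$ and $\ell=\log n$. By \eqref{eq:conc}, $\|A-P\|\le C\sqrt m$. So the diagonal entries of $\Lambda=S_n$ lie in $[\delta m/4,2m]$, and the other eigenvalues of $A$ are at most $C\sqrt m$ in absolute value. From $AY=Y\Lambda$ we get
\begin{equation}\label{eq:ase}
Y-XB_n^T=(A-P)U\Lambda^{-1/2},
\end{equation}
which proves the second bound. Further, $\|H\|\le\|YY^T-A\|+\|A-P\|\le C\sqrt m$. By \eqref{eq:Q}, $B_n$ is within $C/\sqrt m$ of an orthogonal matrix. Since $(YY^T-A)Y=0$, we have $D_n=Y^T(A-P)Y$, and \eqref{eq:ase} gives $\|D_n\|\le C\|X^T(A-P)X\|+Cm$. The entries of $X^T(A-P)X$ have second moments at most $Cn^2\rho^3$, which proves the last claim.

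For the first bound, let $\be_i$ be the $i$-th standard basis vector, $g_i=E\be_i$ and $A^{(i)}=A-g_i\be_i^T-\be_ig_i^T$. Let $\Pi$ and $\Pi_i$ project onto the top $d$ eigenvectors of $A$ and $A^{(i)}$. Put $\alpha=\max_i\|\Pi\be_i\|$ and $\nu=\max_i\|\Pi g_i\|$. Since $\|g_i\|\le C\sqrt m$, the Davis--Kahan theorem gives
\[
\|\Pi-\Pi_i\|\le\frac Cm\|(A-A^{(i)})\Pi\|\le\frac Cm(\nu+\sqrt m\,\alpha).
\]
Given $X$, the matrix $\Pi_i$ is independent of $g_i$. By Bernstein's inequality, w.h.p., for all $i$ we have $\|\Pi_ig_i\|\le C(\sqrt{\rho\ell}+\ell\max_j\|\Pi_i\be_j\|)$. Therefore
\[
\nu\le C(\sqrt{\rho\ell}+\ell\alpha)+\frac{C(\ell+\sqrt m)}{m}(\nu+\sqrt m\,\alpha).
\]
Also $\alpha\le C(\rho\sqrt n+\nu)/m$, because $\Lambda U^T\be_i=U^TA\be_i$. For large $C_0$ these two inequalities give $\nu\le C(\sqrt{\rho\ell}+\ell/\sqrt n)\le C\sqrt{\rho\ell}$. Each row of \eqref{eq:ase} thus has norm at most $C(\nu+\rho)/\sqrt m\le C\sqrt{\ell/n}$. Replacing $B_n$ by the nearby orthogonal matrix adds at most $C/\sqrt n$.
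\end{proof}

\subsection{Theorem~\ref{thm:rate} proof details}

By Lemma~\ref{lem:warm} we may work on $\calR$ with $K=4/\delta$. We bound the two terms in Lemma~\ref{lem:id}(d). Since $\|D_n\|\le\|S_n\|\|H_{[n]}\|\le C\beta(n\rho)^2$, Lemma~\ref{lem:B} shows that, outside an event of probability $Cn^{-2}$, for all $N\ge n$ and $i\le N$,
\[
\|(WB_N-I)X_i\|\le C\beta\sqrt\rho\,(n/N)^2+CN^{-1/2}.
\]
Apply Lemma~\ref{lem:row} with $k=n$, $M=0$, $b=K^2N\rho$ and $y=4\log N$. The exceptional probabilities sum over $i\le N$ and $N\ge n$ to at most $Cn^{-2}$. Off these events, the terms of $\sum_jH_{ij}Y_j$ with $j\ne i$ and $i\vee j>n$ have a sum of norm at most $C\rho\sqrt{N\log N}$. The other terms contribute at most $C\rho^{3/2}$ if $i>n$, and at most $C\beta n\rho^{3/2}$ if $i\le n$. Multiplying by $\|S_N^{-1}\|\le K/(N\rho)$ proves the first assertion.

For the spectral seed, Lemma~\ref{lem:ase} gives $\beta\le\beta_0$ once $C_0$ is large. It also gives $\beta\sqrt\rho\,n/N\le C\sqrt{n\log n}/N\le C\sqrt{\log N/N}$, and \eqref{eq:rate} follows. \qed

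\section{Proof of Theorem~\ref{thm:any}}\label{app:any}

Here $\rho=1$. By continuity and compactness, there is $\kappa>0$ with
\begin{equation}\label{eq:kappa}
\int x^Tw\,(1-x^Tw)\,xx^T\,dF(x)\succeq\kappa I\qquad\text{for all }w\in\supp F .
\end{equation}

\subsection{Every run is regular}

In this subsection we condition on $\calF_n$, and constants may depend on the seed. The bounds \eqref{eq:conc} remain valid, since $n$ is fixed. For a large integer $\tau$ set
\[
L=\tau^{1/100},\qquad T=\lceil L^2\sqrt\tau\,\rceil,\qquad\eta=L^3/\sqrt\tau,\qquad
G_t=\|S_t^{-1/2}B_t\|^2+\lambda_t^{-2}.
\]
Call $t\in[\tau,2\tau)$ \emph{stalled} if $\lambda_t\le L\sqrt\tau$, $G_t\le L^2/\tau$ and $\|B_t\|\le L$. Call it \emph{quiet} if $\det S_{t+T}\le(1+\eta)\det S_t$. The determinant grows only polynomially, so almost all times are quiet. The main step is to show that a stalled time is unlikely to be quiet.

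\begin{lemma}\label{lem:escape}
For all large $\tau$, $\Pr[t\text{ is quiet}\mid\calF_t]\le1/2$ on the event that $t$ is stalled.
\end{lemma}
\begin{proof}
Condition on $\calF_t$ with $t$ stalled, and write $S,B,Q,\lambda$ for the values at time $t$. Then
\[
\sqrt\tau/L\le\lambda\le L\sqrt\tau,\qquad\|S^{-1/2}B\|\le L/\sqrt\tau,\qquad\|B\|\le L,\qquad\|Q\|\le L^2 .
\]
All estimates below, including those in probability as $\tau\to\infty$, are uniform over such states.

\emph{Step 1: an unstable direction.} Let $u$ be a unit vector with $Su=\lambda u$. Then $\|B^Tu\|^2\le\lambda L^2/\tau\le1/2$. Since $B$ is square, $Q$ has an eigenvalue of at least $1/2$. Also $Q\preceq I$ and $\delta I\preceq\Delta\preceq I$. The largest eigenvalue $\mu$ of $\Delta^{1/2}Q\Delta^{1/2}$ therefore lies in $[\delta/2,1]$. Choose a unit vector $v$ with $\Delta Qv=\mu v$, and put
\[
z=Qv=\mu\Delta^{-1}v,\qquad\gamma=\mu/\lambda .
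\]
Note that $\delta/2\le\|z\|\le1/\delta$ and $\gamma T\ge\delta L/2$.

\emph{Step 2: linearization.} Let $\Omega$ be the event that $t$ is quiet and $\|S_s^{1/2}\xi_{s+1}\|\le L$ for $t\le s<t+T$. By \eqref{eq:hoef}, it suffices to show that $\Pr[\Omega]\to0$. In this step we work on $\Omega$. Put $\omega_j=\|S^{-1/2}Y_j\|$. Since $\det(I+M)\ge1+\tr M$ for $M\succeq0$,
\[
\sum_{t<j\le t+T}\omega_j^2\le\eta,\qquad S\preceq S_s\preceq(1+\eta)S\quad(t\le s\le t+T).
\]
We claim that $\|S^{1/2}(B_s-B)\|\le L^5$ for these $s$. Suppose this holds at all indices before $s$. For $t<j\le s$ we then have $\|B_{j-1}-B\|\le L^5/\sqrt\lambda\le1$ and $\|B^T\xi_j\|\le L^2/\sqrt\tau$, so that $\|X_j-B^TY_j\|\le4L^2$. Lemma~\ref{lem:id}(b) gives
\[
\|S^{1/2}(B_s-B)\|\le4L^2\sum_j\omega_j\le4L^2\sqrt{\eta T}\le L^5,
\]
and the claim follows by induction. It implies
\[
\|Q_s-Q\|\le\frac{2L^6+L^{11}}{\sqrt\tau},\qquad
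\|B_s^T\xi_{s+1}\|\le\Big(\frac L{\sqrt\tau}+\frac{L^5}\lambda\Big)L\le\frac{2L^7}{\sqrt\tau}.
\]
By \eqref{eq:Ye}, $\|e_{s+1}-QX_{s+1}\|\le L^{12}/\sqrt\tau$.

Let $\psi_s=\lambda B_s^Tu$. Lemma~\ref{lem:id}(b) gives $\psi_{s+1}-\psi_s=(\lambda u^TS_{s+1}^{-1}Y_{s+1})\,e_{s+1}$. The scalar factor differs from $u^TY_{s+1}$ by at most $\eta\sqrt\lambda\,\omega_{s+1}$, and $|u^TY_{s+1}|\le\sqrt\lambda\,\omega_{s+1}$. Since $u^TY_{s+1}=\lambda^{-1}X_{s+1}^T\psi_s+u^T\xi_{s+1}$, we obtain
\begin{equation}\label{eq:psi}
\psi_{s+1}=(I+\lambda^{-1}QX_{s+1}X_{s+1}^T)\psi_s+(u^T\xi_{s+1})QX_{s+1}+r_{s+1},
\end{equation}
where $\|r_{s+1}\|\le2\sqrt\lambda\,\omega_{s+1}L^{12}/\sqrt\tau$. In particular, $\sum_s\|r_{s+1}\|^2\le4L^{28}/\tau$.

\emph{Step 3: the adjoint recursion.} Define $\calG_t$-measurable vectors backward in time by
\[
v_{t+T}=(1+\gamma)^{-T}v,\qquad v_s=(I+\lambda^{-1}X_{s+1}X_{s+1}^TQ)\,v_{s+1}.
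\]
The vector $v_{s+1}$ is independent of $X_{s+1}$, so $\E v_s=(1+\gamma)^{-(s-t)}v$. In the norm $|y|_*=\|\Delta^{-1/2}y\|$, the matrix $I+\lambda^{-1}\Delta Q$ is self-adjoint with spectrum in $[0,1+\gamma]$. Separating the mean of $X_{s+1}X_{s+1}^T$ from its fluctuation gives
\[
\E|v_s|_*^2\le\big((1+\gamma)^2+CL^4/\lambda^2\big)\,\E|v_{s+1}|_*^2 .
\]
Hence $\E|v_s|_*^2\le\exp(CL^4T/\lambda^2)\,|\E v_s|_*^2$, and so
\begin{equation}\label{eq:v}
\E\|v_s-\E v_s\|^2\le CL^8/\sqrt\tau,\qquad\E\|v_s\|^2\le C .
\end{equation}
Take the inner product of \eqref{eq:psi} with $v_{s+1}$ and sum over $t\le s<t+T$. On $\Omega$,
\begin{equation}\label{eq:tele}
v_t^T\psi_t+\sum_s(u^T\xi_{s+1})(X_{s+1}^TQv_{s+1})=v_{t+T}^T\psi_{t+T}-\sum_sv_{s+1}^Tr_{s+1}.
\end{equation}
The first term on the right is at most $2L\lambda\exp(-\delta L/4)$ in absolute value. By Cauchy--Schwarz and \eqref{eq:v}, the second is $O_P(\sqrt T L^{14}/\sqrt\tau)=O_P(L^{15}\tau^{-1/4})$. Both tend to zero.

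\emph{Step 4: freezing the noise.} Put
\[
\bar\xi_{s+1}=\lambda^{-1}\sum_{i\le t}E_{i,s+1}\,u^TY_i,\qquad
\Xi=\sum_{k=1}^T(1+\gamma)^{-k}(X_{t+k}^Tz)\,\bar\xi_{t+k}.
\]
Given $\calG_s$, the variables $\bar\xi_{s+1}$ and $u^T\xi_{s+1}-\bar\xi_{s+1}$ are centered. Summing their squared coefficients bounds their variances by $1/\lambda$ and $u^T(S^{-1}-S_s^{-1})u$, respectively. Let $I_s$ be the indicator that $S_s\preceq(1+\eta)S$. When $I_s=1$, the second bound is at most $\eta/\lambda$. On $\Omega$, the sum on the left of \eqref{eq:tele} differs from $\Xi$ by
\[
\sum_sI_s\Big[(u^T\xi_{s+1}-\bar\xi_{s+1})X_{s+1}^TQv_{s+1}+\bar\xi_{s+1}X_{s+1}^TQ(v_{s+1}-\E v_{s+1})\Big].
\]
This is a sum of martingale differences for $(\calG_s)$. By \eqref{eq:v}, its second moment is at most
\[
CTL^4\lambda^{-1}(\eta+L^8/\sqrt\tau)\le CL^{15}/\sqrt\tau\to0 .
\]
We conclude that
\begin{equation}\label{eq:small}
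1_\Omega\cdot(v_t^T\psi_t+\Xi)\to0\quad\text{in probability.}
\end{equation}

\emph{Step 5: anti-concentration.} Given $\calG_t$, the number $v_t^T\psi_t$ is fixed, and $\Xi$ is a linear combination of the independent variables $E_{i,t+k}$, $i\le t$, $1\le k\le T$. Its coefficients are at most $C\lambda^{-1/2}$ in absolute value, and its variance is
\[
\sigma^2=\frac1\lambda\sum_{k=1}^T(1+\gamma)^{-2k}f(X_{t+k}),\qquad
f(x)=(x^Tz)^2\sum_{i\le t}\frac{(u^TY_i)^2}{\lambda}\,x^TX_i\,(1-x^TX_i).
\]
The weights $(u^TY_i)^2/\lambda$ sum to one. Thus $0\le f\le\delta^{-2}$ on $\supp F$, and $\int f\,dF\ge\kappa\delta^2/4$ by \eqref{eq:kappa}. Since $\gamma\le1/\lambda$ and $T\ge\lambda$, we get $\E\sigma^2\ge2c$ for some $c>0$, while $\operatorname{Var}(\sigma^2)\le CT/\lambda^2\to0$. So $\sigma^2\ge c$ with probability tending to one. By the Berry--Esseen theorem, for each $\theta>0$,
\[
\Pr\big[|v_t^T\psi_t+\Xi|\le\theta\big]\le C(\theta+\lambda^{-1/2})+o(1).
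\]
With \eqref{eq:small} this gives $\limsup\Pr[\Omega]\le C\theta$. Let $\theta\to0$.
\end{proof}

\begin{lemma}\label{lem:cold}
Almost surely, the run is $K$-regular for some integer $K$.
\end{lemma}
\begin{proof}
From \eqref{eq:rec}, $\|Y_{t+1}\|^2\le t/\lambda_t$. Hence $S_n\preceq S_t\preceq Ct^2I$, and
\begin{equation}\label{eq:budget}
\sum_{\tau\le t<3\tau}\log(1+h_{t+1})=\log\frac{\det S_{3\tau}}{\det S_\tau}\le C\log\tau .
\end{equation}
Below, sums run over $t\in[\tau,2\tau)$. Each term of \eqref{eq:budget} belongs to at most $T$ windows of length $T$. So at most $CT\eta^{-1}\log\tau\le C\tau L^{-1}\log\tau$ times fail to be quiet. By Lemma~\ref{lem:escape},
\begin{equation}\label{eq:count1}
\sum_t\Pr[t\text{ is stalled}]\le C\tau L^{-1}\log\tau .
\end{equation}

Next, \eqref{eq:kappa} implies $\E[E_{i,t+1}^2\mid\calF_t]\ge\kappa$. By \eqref{eq:Ye},
\[
\E[h_{t+1}\mid\calF_t]\ge\tr(S_t^{-1}B_t\Delta B_t^T)+\kappa\tr S_t^{-2}\ge cG_t .
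\]
Also $h_{t+1}\le2G_t(1+\|S_t^{1/2}\xi_{t+1}\|^2)$, so \eqref{eq:hoef} gives $\E[h_{t+1}^2\mid\calF_t]\le CG_t^2$. By the Paley--Zygmund inequality, $\Pr[h_{t+1}\ge cG_t\mid\calF_t]\ge c$. Taking expectations in \eqref{eq:budget} now yields
\begin{equation}\label{eq:count2}
\sum_t\Pr[G_t>L^2/\tau]\le C\tau L^{-2}\log\tau .
\end{equation}

The matrix $H_{[t]}-E_{[t]}$ consists of a fixed $n\times n$ block and further diagonal entries that are at least $-1$. So $H_{[t]}\succeq E_{[t]}-CI$, and Lemma~\ref{lem:id}(a) gives $\|B_t\|^2\le1+(\|E_{[t]}\|+C)/\lambda_t$. If $G_t\le L^2/\tau$ and \eqref{eq:conc} holds, this is at most $1+CL\le L^2$. If in addition $\lambda_t\le L\sqrt\tau$, then $t$ is stalled. Since $\lambda_t$ is nondecreasing, \eqref{eq:count1} and \eqref{eq:count2} give
\[
\Pr[\lambda_{2\tau}\le L\sqrt\tau]\le\frac1\tau\sum_t\Pr[\lambda_t\le L\sqrt\tau]\le CL^{-1}\log\tau .
\]
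This is summable over $\tau=2^k$. Almost surely, then, $\lambda_t\ge ct^{0.51}$ for all large $t$.

It follows that $\|Y_t\|^2=O(t^{0.49})$, and so $\|H_{[t]}\|=O(\sqrt t)$. By \eqref{eq:Q}, $Q_t\to0$, and by \eqref{eq:hoef}, $\xi_t\to0$. Thus \eqref{eq:Ye} shows that $Y_t$ is bounded and $e_t\to0$. Lemma~\ref{lem:id}(c) gives $\|R_t\|=o(t)$, and the second bound in \eqref{eq:Q} gives $\liminf_t\lambda_t/t\ge\delta$.
\end{proof}

\subsection{Theorem~\ref{thm:any} proof details}

The following decomposition is valid for every $\rho$. Let $k=n\vee\lfloor\sqrt N\rfloor$. With all sums restricted to $j\le N$,
\begin{equation}\label{eq:split}
\sum_jH_{ij}Y_j=W^T\sum_jE_{ij}X_j+\Theta_0+\Theta_1+\Theta_2+\Theta_3,
\end{equation}
where
\begin{align*}
\Theta_0&=\sum_{j=i\text{ or }i\vee j\le n}H_{ij}Y_j,&
\Theta_1&=\sum_{n<i\vee j\le k}E_{ij}Y_j-W^T\sum_{i\vee j\le k}E_{ij}X_j,\\
\Theta_2&=\sum_{i\vee j>k}E_{ij}(Y_j-B_kX_j),&
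\Theta_3&=(B_k-W^T)\sum_{i\vee j>k}E_{ij}X_j .
\end{align*}

By Lemma~\ref{lem:cold}, it suffices to prove \eqref{eq:lin} almost surely on $\calR$ for each fixed $K$. The bounds below hold almost surely on $\calR$, uniformly in $i\le N$, by the Borel--Cantelli lemma. Lemma~\ref{lem:B} and \eqref{eq:hoef} give $\|B_t-W^T\|=O(t^{-3/4})$ and $\|\xi_t\|=O(\sqrt{\log t/t})$. Together with \eqref{eq:conc}, this shows that
\begin{equation}\label{eq:A}
\sum_{j\le N}\|Y_j-W^TX_j\|^2=O(\log^2N),\qquad S_N=NW^T\Delta W+O(\sqrt N\log N).
\end{equation}
In particular, $\sum_{j\le N}\|Y_j-B_kX_j\|^2=O(N^{1/4})$.

Clearly $\Theta_0=O(1)$. The term $\Theta_1$ vanishes unless $i\le k$. In that case, apply Lemma~\ref{lem:row} with $(n,k)$ in place of $(k,N)$ and with $M=0$, $b=K^2k$, $y=4\log N$, and use Hoeffding's inequality for the second sum. This gives $\Theta_1=O(\sqrt{k\log N})$. Lemma~\ref{lem:row} with $M=B_k$, $b=\sqrt N$ and $y=4\log N$ gives $\Theta_2=O(N^{1/4}\sqrt{\log N})$. By Hoeffding's inequality, $\Theta_3=O(k^{-3/4}\sqrt{N\log N})$, and for all large $N$,
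\[
\max_{i\le N}\Big\|\sum_{j\le N}E_{ij}X_j\Big\|\le C\sqrt{N\log N},
\]
where $C$ depends only on $d$. The four remainders total $O(N^{1/4}\sqrt{\log N})$. Substituting \eqref{eq:split} and \eqref{eq:A} into Lemma~\ref{lem:id}(d) proves \eqref{eq:lin}, and the last display gives the stated consequence. \qed

\section{Proof of Theorem~\ref{thm:clt}}\label{app:clt}

It suffices to show that
\begin{equation}\label{eq:clt}
\sqrt N\,(W\wi-X_i)=\Delta^{-1}\frac1{\sqrt{N\rho}}\sum_{j\le N}E_{ij}x_j+o_P(1).
\end{equation}
Indeed, given $x_i=w$, the vectors $\rho^{-1/2}E_{ij}x_j$, $j\ne i$, are i.i.d., centered and bounded by $\rho^{-1/2}=o(\sqrt N)$. Their covariance tends to $\Delta\Sigma_w\Delta$. Lindeberg's theorem and integration over $w$ then give the result.

In regime (A), \eqref{eq:clt} follows from \eqref{eq:lin}. In regime (S), Lemmas~\ref{lem:warm} and~\ref{lem:ase} show that $\Pr[\calR]\to1$ for $K=4/\delta$ and that $\|D_n\|=O_P(n\rho)$. By Lemma~\ref{lem:B},
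\begin{equation}\label{eq:S1}
\sup_{t\ge n}\,(t\rho)^{3/4}\|B_t-W^T\|=O_P(1).
\end{equation}
Since $N/n\le N\rho$, \eqref{eq:mom} gives $\sum_{n<j\le N}\|\xi_j\|^2=O_P(\log(N\rho))$. Put $b=N\rho/\sqrt{n\rho}$, so that $\sqrt{N\rho}\le b=o(N\rho)$. Combining these facts with \eqref{eq:Ye} and Lemma~\ref{lem:ase}, we have for both $M=W^T$ and $M=B_k$ that
\begin{equation}\label{eq:S2}
\sum_{j\le N}\|Y_j-MX_j\|^2=O_P\big(N\rho\,(n\rho)^{-3/2}+\log(N\rho)\big)=o_P(b).
\end{equation}
In particular, $S_N/(N\rho)=W^T\Delta W+o_P(1)$.

We now check that each remainder in \eqref{eq:split} is $o_P(\rho\sqrt N)$. As $i>n$, we have $\Theta_0=O_P(\rho^{3/2})$. The term $\Theta_1$ vanishes unless $n<i\le k$, in which case $k\le\sqrt N$. Lemma~\ref{lem:row} with $M=0$ and Chebyshev's inequality then give $\Theta_1=O_P(\rho\sqrt k+\sqrt\rho\log(N\rho))$. Lemma~\ref{lem:row} and \eqref{eq:S2} give $\Theta_2=O_P(\sqrt{\rho b}+\sqrt\rho\log(N\rho))$. Finally, $\Theta_3=o_P(1)\,O_P(\rho\sqrt N)$ by \eqref{eq:S1}.

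By \eqref{eq:S1} again, $\sqrt N\|(WB_N-I)X_i\|=O_P((N\rho)^{-1/4})$. Lemma~\ref{lem:id}(d) now gives \eqref{eq:clt}. \qed

\section{Proof of Theorem~\ref{thm:ml}}\label{app:ml}

Write $Z_i=W\wi$, and drop the subscript $[N]$. By Theorems~\ref{thm:rate} and~\ref{thm:any},
\begin{equation}\label{eq:Z}
\max_{i\le N}\|Z_i-X_i\|=O_P(\sqrt{\log N/N}).
\end{equation}
We first show that these errors cancel on average. Let $\mathbf c\in\R^N$ have uniformly bounded entries $c_i$ that are functions of the latent positions. We claim that
\begin{equation}\label{eq:avg}
\sum_{i\le N}c_i(Z_i-X_i)=(WB_N-I)X^T\mathbf c+WS_N^{-1}Y^TH\mathbf c=o_P(\sqrt N).
\end{equation}
The identity is Lemma~\ref{lem:id}(d), and the first term is $O_P(N^{1/4})$ in both regimes. In regime (A), $\|H-E\|=O_P(1)$. In regime (S), the relation $Y_{[n]}^T(Y_{[n]}Y_{[n]}^T-A_{[n]})=0$ shows that, with probability tending to one, $Y^T(H-E)$ is $Y^T$ times a bounded diagonal matrix. In both cases,
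\[
Y^TH\mathbf c=W^TX^TE\mathbf c+(Y-XW)^TE\mathbf c+O_P(N).
\]
A variance computation gives $X^TE\mathbf c=O_P(N)$. The middle term is $o_P(N^{3/2})$, by \eqref{eq:conc} and either \eqref{eq:A} or \eqref{eq:S2}. Since $\|S_N^{-1}\|=O_P(1/N)$, \eqref{eq:avg} follows.

Let $\hat\ell$ be the objective \eqref{eq:ml} with $Z_i$ in place of $\wi$. Then $W\wml$ maximizes the concave function $\hat\ell$ over the convex set $\{w:\epsilon\le Z_i^Tw\le1-\epsilon\text{ for all }i\le N\}$. By \eqref{eq:Z} and compactness of $\supp F$, this set contains a fixed ball about $\wbar$ with probability tending to one. Put $p_i=X_i^T\wbar$ and $\varphi(x)=x/\{x^T\wbar(1-x^T\wbar)\}$, which is Lipschitz near $\supp F$. The score is
\[
\nabla\hat\ell(\wbar)=\sum_i(a_i-p_i)\varphi(X_i)+\sum_i(a_i-p_i)\{\varphi(Z_i)-\varphi(X_i)\}-\sum_i\varphi(Z_i)\,\wbar^T(Z_i-X_i).
\]
Given the seed, the positions and $A$, the second sum is centered with variance $O_P(\log N)$, by \eqref{eq:Z}. In the third sum, replacing $\varphi(Z_i)$ by $\varphi(X_i)$ costs $O_P(\log N)$, after which \eqref{eq:avg} applies to each coordinate. The first sum has i.i.d.\ centered terms with covariance $\calI_{\wbar}$. Hence $N^{-1/2}\nabla\hat\ell(\wbar)\inlaw\calN(0,\calI_{\wbar})$.

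By \eqref{eq:Z} and the law of large numbers, $-N^{-1}\nabla^2\hat\ell(\wbar)\to\calI_{\wbar}\succeq4\Delta$ in probability. The third derivatives of $\hat\ell$ are $O_P(N)$ uniformly on the ball. So, uniformly for $y$ in compact sets,
\[
\hat\ell(\wbar+y/\sqrt N)-\hat\ell(\wbar)=N^{-1/2}y^T\nabla\hat\ell(\wbar)-\tfrac12y^T\calI_{\wbar}\,y+o_P(1).
\]
Concavity now gives $\sqrt N(W\wml-\wbar)=\calI_{\wbar}^{-1}N^{-1/2}\nabla\hat\ell(\wbar)+o_P(1)$, and the theorem follows. \qed

\end{document}
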